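# On the size of label systems for the inverse maximum perfect matching problem under the bottleneck-type Hamming distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given a network with $n$ nodes and a perfect matching $M$, the inverse maximum perfect matching problem under the bottleneck-type Hamming distance reduces to $O(\log n)$ tests of whether $M$ is maximum. In a bipartite network, each test can be done by correcting node labels. In this article, we study how far this method extends. A label system is a fixed list of inequalities, each bounding a label, or zero, from above by a nonnegative combination of two labels plus an affine function of the profits. It must be solvable for exactly those real profit vectors which make $M$ maximum. We prove that adding two arcs to the complete bipartite network raises the least size of a label system from $O(n^2)$ to $2^{\Omega(n)}$. We also study acyclic systems, which include all fixed $(\min,+)$ recursions followed by nonnegativity checks. Their least size is $\Theta(n^3)$ for the complete bipartite network and $2^{n/2+o(n)}$ for the complete network. These bounds concern label systems, not arbitrary algorithms.

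**Keywords:** Inverse problem, Hamming distance, perfect matching, label correcting, tropical circuit, lower bound

**AMS Subject classification:** 05C70, 68Q17, 90C27

## 1. Introduction

Let $G(V,A,\mathbf c)$ be an undirected network with $n=2N$ nodes, $m$ arcs and a real profit vector $\mathbf c$, and let $M$ be a perfect matching of $G$. Each arc $e$ has a penalty $w_e\ge0$ and bounds $l_e^-,l_e^+\ge0$. The inverse maximum perfect matching problem under the bottleneck-type Hamming distance is

$$
\begin{aligned}
&\min\ \max\{w_e:\hat c_e\ne c_e\},\\
&M\text{ has maximum }\hat{\mathbf c}\text{-profit among the perfect matchings of }G,\\
&-l_e^-\le \hat c_e-c_e\le l_e^+\quad\forall e\in A,
\end{aligned}\tag{1}
$$

where the maximum of the empty set is $0$.

Liu and Yao [11] solved the problem (1) in $O(mn^3)$ time. Tayyebi [14] obtained $O(n^3\log n)$ by a binary search in which every step tests the optimality of $M$. Bérczi, Mendoza-Cadena and Varga [2] treated the same objective for general combinatorial problems.

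For general networks, the test in [14] solves a matching problem from the beginning. For bipartite networks, it is replaced by a label-correcting algorithm, which gives $O(mn\log n)$ time. Duin and Volgenant [4] had proposed a still cheaper bipartite test, based on $O(n^2)$ fixed reduced costs, but a counterexample is given in [14]. Two questions arise. Can label correcting, with a richer set of labels, be used in general networks? Can the test of [4] be repaired by another fixed computation of the same size?

We study both questions for label systems. These are the duals of Leontief substitution systems [15], and their acyclic form is a standard linear model of dynamic programming [12]. Several lower bounds are known in related models. Jerrum and Snir [9] proved that $(\min,+)$ circuits computing the optimal value of the assignment problem have exponential size. Hertrich and Stargalla [8] recently extended this to circuits with positive scalar multiplications. Fiorini and Pashkovich [6] obtained exponential bounds for uncapacitated flow formulations of perfect matching polytopes. These results concern optimization. They hold already in bipartite networks, where testing a given matching is easy.

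The theorem of Rothvoss [13] on the matching polytope does not extend to testing either. Indeed, Ventura and Eisenbrand [16] gave a linear program of size $O(n^3)$ for testing a perfect matching in any network (see also [17]). To our knowledge, no superpolynomial lower bound for this test has been published, even for $(\min,+)$ circuits.

In this article, we show that the complete bipartite network with two additional arcs needs label systems of size $\Omega(2^{n/32})$. For acyclic systems on the complete network, we prove the lower bound $2^{n/2-O(n^{2/3}\log n)}$. Its exponent is asymptotically attained by running a bipartite test on every bipartition which splits the arcs of $M$. A short argument also shows that an acyclic repair of the test of [4] needs cubic size. The polynomial algorithms based on blossoms [5] lie outside our model.

Section 2 defines label systems and gives a normal form. Section 3 treats the network with two additional arcs. Section 4 deals with acyclic systems, and Section 5 concludes.

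## 2. Inverse perfect matching problem

A cycle $C$ is *alternating* if every second arc of it is in $M$. Its *cost* is the profit of $C\cap M$ minus the profit of $C\setminus M$. We use the following classical criterion (see [3, 14]).

**Lemma 1.** *The perfect matching $M$ is maximum if and only if no alternating cycle has negative cost.*

**Definition 1.** A *label system* has real variables $d_1,d_2,\dots$, called labels, the constant $d_0=0$, and finitely many *rules*

$$d_i\le\alpha d_j+\beta d_k+\varphi(\mathbf c),\tag{2}$$

where $\alpha,\beta\ge0$ and $\varphi$ is affine. All of $i,j,k,\alpha,\beta,\varphi$ depend on the rule. We take $j=0$ if $\alpha=0$, and $k=0$ if $\beta=0$. The *size* is the number of rules. The system is *acyclic* if $j,k<i$ in every rule with $i\ne0$. It *tests* $M$ if, for every $\mathbf c\in\mathbb R^A$, it is solvable exactly when $M$ is maximum.

The system may depend arbitrarily on $(V,A)$ and $M$. A label-correcting method repeatedly lowers the left label of a violated rule, and the rules with $i=0$ serve as checks. Since we count only rules, the order and number of corrections are irrelevant. A rule with a longer right side can be split by means of auxiliary labels. If negative $\alpha,\beta$ were allowed, polynomial size would always suffice, by [16] and linear programming duality.

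**Example 1.** The *assignment network* is the complete bipartite network on $\{1,\dots,N\}$ and $\{1',\dots,N'\}$, with $M=\{(i,i'):1\le i\le N\}$. Its alternating cycles correspond to the directed cycles on $\{1,\dots,N\}$ with lengths $\gamma_{ij}=c_{ii'}-c_{i'j}$. Hence the $N(N-1)$ rules $d_j\le d_i+\gamma_{ij}$ test $M$ [1]. This is the negative cycle condition used in [14].

Label systems for the inverse problem are no different from those which test $M$. Fix the penalties, the bounds and a threshold $\theta\ge0$. On the arcs with $w_e\le\theta$, raise the profits in $M$ and lower the other profits as far as allowed. This maximizes the cost of every alternating cycle simultaneously. Thus, as shown in [14], the problem (1) has a solution of value at most $\theta$ exactly when $M$ is maximum after this change. The change is a fixed translation of $\mathbf c$, so we have the following result.

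**Corollary 1.** *For fixed penalties, bounds and $\theta\ge0$, the least size of a label system which is solvable exactly when (1) has a solution of value at most $\theta$ equals the least size of a system testing $M$. The same holds for acyclic systems.*

For the lower bounds, put $E=A\setminus M$, and set $c_e=0$ on $M$ and $c_e=-x_e$ on $E$. All incidence vectors $\chi$ are taken in $\mathbb R^E$, so the cost of $C$ is $\langle\chi_C,x\rangle$. Define

$$K=\{x:\langle\chi_C,x\rangle\ge0\text{ for every alternating cycle }C\},\qquad Z_C=\{x\in K:\langle\chi_C,x\rangle=0\}.$$

Let $\delta(U)$ be the set of arcs of $E$ with exactly one end in $U$, and let $\bar v$ be the mate of $v$ in $M$. We use the unit vectors $\mathbf 1_e$ and the vectors

$$\pi_v=\chi_{\delta(v)}-\chi_{\delta(\bar v)},\qquad x^{U,v}=\chi_{\delta(U)}-2\chi_{\delta(U)\cap\delta(v)}.$$

Here $U$ is the node set of some arcs of $M$, and $v\notin U$. The vectors $x^{U,v}$ express the blossom inequalities of Edmonds [5] which are tight at $M$.

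**Lemma 2.** *All these vectors belong to $K$. For an alternating cycle $C$, the set $Z_C$ contains $\mathbf 1_e$ for $e\notin C$ and every $\pi_v$. It contains $x^{U,v}$ if $C$ has exactly two arcs in $\delta(U)$ and one of them ends at $v$. Every vector orthogonal to $Z_C$ is a multiple of $\chi_C$.*

*Proof.* The claims on $\mathbf 1_e$ and $\pi_v$ are immediate. An alternating cycle has an even number of arcs in $\delta(U)$ and at most one in $\delta(v)$, which gives the claims on $x^{U,v}$. A vector orthogonal to $Z_C$ vanishes outside $C$, because of the unit vectors. It is constant on $C\cap E$, because of the vectors $\pi_v$. □

**Lemma 3.** *Suppose that a label system tests $M$. There are functions $d_i:K\to\mathbb R$ with $d_0=0$ and $d_i(\mathbf 1_e)=0$, and a vector $p_r\in\mathbb R^E_{\ge0}$ for each rule $r$, with the following property. Every alternating cycle $C$ has multipliers $y_r\ge0$ satisfying (a)–(c) below. A rule is called active for $C$ if $y_r>0$, and a label $i\neq0$ is called active if it occurs in an active rule.*

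*(a) The labels cancel when the rules are added with the multipliers $y_r$, and $\sum_r y_rp_r=\chi_C$. In particular, $p_r$ is supported on $C$ for active $r$.*

*(b) Every active rule satisfies $d_i(x)=\alpha d_j(x)+\beta d_k(x)+\langle p_r,x\rangle$ for all $x\in Z_C$.*

*(c) Every active label is the left side of an active rule. The equations $\xi_i=\alpha\xi_j+\beta\xi_k$ of the active rules, with $\xi_0=0$ and one unknown per active label, have a solution space of dimension at most one.*

*Proof.* The pairs $(x,d)$ satisfying the rules form a polyhedron whose projection is the cone $K$. Its recession cone has the same projection, so we may delete the constant terms.

Choose a solution $d(x)$ for every $x\in K$. Change variables by subtracting the linear function $\sum_e x_ed_i(\mathbf 1_e)$ from the $i$th label. The rules keep their coefficients $\alpha,\beta$, and their last terms become linear functions $\langle p_r,x\rangle$. Now $d(\mathbf 1_e)=0$ is a solution for $x=\mathbf 1_e$. Hence $p_r\ge0$.

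Let $Y$ be the cone of nonnegative multipliers for which the labels cancel. By Farkas' lemma, the linear functions nonnegative on $K$ are exactly those given by $\sum y_rp_r$ with $y\in Y$. Represent $\chi_C$ in this way and decompose $y$ into extreme rays of $Y$. The images of these rays are nonnegative on $K$ and add up to $\chi_C$. Each therefore vanishes on $Z_C$ and is a multiple of $\chi_C$. After rescaling one of them, we obtain (a) with $y$ on an extreme ray.

For $x\in Z_C$, the slacks of the rules, weighted by $y$, add up to $\langle\chi_C,x\rangle=0$. This proves (b).

Since $\alpha,\beta\ge0$, an active label can cancel only if it is the left side of an active rule. So there are at least as many active rules as active labels. Since $y$ is extreme, the equations in (c) have only one linear dependence, up to scaling. Their rank is therefore the number of active rules minus one. This proves (c). □

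The count in (c) is the usual one for Leontief systems [15].

## 3. Inverse assignment problem with two additional arcs

Consider the assignment network with some arcs added inside its two sides. An alternating cycle visits equally many nodes of both sides, so it uses equally many arcs inside each. A single additional arc is therefore never used, and the system of Example 1 remains valid. Two arcs change the situation.

**Theorem 1.** *Let $n\ge16$, and let $G$ be obtained from the assignment network by adding the arcs $(1,2)$ and $(3',4')$, and possibly others. Every label system testing $M$ has size at least $2^{q/4}-1$, where $q=\lfloor n/8\rfloor-1$.*

*Proof.* Let $s$ be the size, and apply Lemma 3. For every ordering $(u_1,\dots,u_{2q},v_1,\dots,v_{2q})$ of $\{5,\dots,4q+4\}$, join the paths

$$1,1',u_1,u_1',\dots,u_{2q},u_{2q}',3,3'\qquad\text{and}\qquad 2,2',v_1,v_1',\dots,v_{2q},v_{2q}',4,4'$$

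by the two additional arcs. This gives a family $\mathcal C$ of $(4q)!$ alternating cycles. We show that each rule, or pair of rules, accounts for an exponentially small part of $\mathcal C$.

Fix $C\in\mathcal C$. Let $e_a$ and $f_b$ be the arcs of $C\cap E$ at $u_a$ and $v_b$. Let $U_{ab}$ consist of $1,2,u_1,\dots,u_{a-1},v_1,\dots,v_{b-1}$ and their mates. Thus $C\cap\delta(U_{ab})=\{e_a,f_b\}$. Call $H=(u_1,\dots,u_q,v_1,\dots,v_q)$ the *head* of $C$, and let $Z_H$ be the intersection of the sets $Z_{C'}$ over all $C'\in\mathcal C$ with head $H$.

*Step 1: Making the labels linear.* We call a function linear on a set if it agrees there with a linear function. There are two cases.

*Case 1.* Every active $d_i$ is linear on $Z_H$. Put $g_i=d_i$, $Z=Z_H$ and $J=\{1,\dots,q\}$.

*Case 2.* Some active $d_o$ is not linear on $Z_H$. By Lemma 3(b) and (c), the vector of active labels equals $\Lambda x+t(x)\xi$ on $Z_C$. Here $\Lambda$ is linear, $t$ is a real function, and $\xi$ solves the equations in (c). Necessarily $\xi_o\ne0$. Put

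$$g_i=d_i-(\xi_i/\xi_o)d_o,\qquad Z=Z_C,\qquad J=\{q+1,\dots,2q\}.$$

At most one number $\rho$ makes $d_i-\rho d_o$ linear on $Z_H$. Hence the function $g_i$ is determined by $i$, $o$ and $H$.

In both cases, put $g_0=0$. The functions $g_i$ are linear on $Z$, vanish at the unit vectors, and satisfy the equations of Lemma 3(b).

*Step 2: Heights on the cycle.* Define $h_i$ on the arcs $(1,2),e_a,f_b$ by starting with $h_i(1,2)=0$ and imposing, along both paths,

$$h_i(\text{arc at }v)-h_i(\text{arc at }v')=g_i(\pi_v).\tag{3}$$

For $a,b\in J$, we claim that

$$g_i(x^{U_{ab},u_a})=h_i(f_b)-h_i(e_a)=-g_i(x^{U_{ab},v_b}).\tag{4}$$

The set $Z$ contains the two vectors in (4), every $\pi_v$, and $\mathbf 1_e$ for every $e\in E\setminus C$ which meets $U_{ab}$. In Case 1, this holds because all cycles with head $H$ use the same arcs at the nodes of $U_{ab}$. Write $g_i=\langle z,\cdot\rangle$ on $Z$. Then $z$ vanishes on the arcs outside $C$ which meet $U_{ab}$. So the first and last expressions in (4) equal $z(f_b)-z(e_a)$. Adding the equations (3) inside $U_{ab}$ shows that the middle expression has the same value.

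*Step 3: Choosing a rule.* Let $R=\{e_a,f_a:a\in J\}$, a set of $2q$ arcs. Subtract from each $h_i$ one of its most frequent values on $R$. This preserves (3), (4) and $h_0=0$.

For an active rule $r$, Lemma 3(b) at the vectors $\pi_v$ shows that

$$p_r+\alpha h_j+\beta h_k-h_i$$

has a constant value $\lambda_r$ on $R$. Lemma 3(a) gives $\sum y_r\lambda_r=1$. Assign to $C$ an active rule with $\lambda_r>0$, and write $\mathbf h=(h_i,h_j,h_k)$ and $\mathbf g=(g_i,g_j,g_k)$ for its labels.

Call $C$ *exceptional* if $\mathbf h$ takes one value on more than $q$ arcs of $R$. This value must be $(0,0,0)$, so $p_r$ is positive on these arcs. Consequently, all exceptional cycles assigned to $r$ share $q$ arcs, each of which prescribes the predecessor of a member of $\{5,\dots,4q+4\}$. An ordering can be recovered after these $q$ members are deleted from it. Thus there are at most $(3q)!\le2^{-q/2}|\mathcal C|$ exceptional cycles per rule.

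*Step 4: Counting the other cycles.* Group them by $r$ in Case 1, and by $(r,o,H)$ in Case 2. The function $\mathbf g$ is the same throughout a group. The *ambient family* of a group is $\mathcal C$ in Case 1, and the family of cycles with head $H$ in Case 2. Suppose that a nonempty group is a fraction $2^{-\Delta}$ of its ambient family. We prove $\Delta\ge q/2$.

Put $D_{ab}=\mathbf h(f_b)-\mathbf h(e_a)$. Suppose that the value $z$ of $\mathbf h$ occurs on $n_z$ arcs $e_a$ and on $n'_z$ arcs $f_b$ of $R$. Since $n_z+n'_z\le q$,

$$\sum_z n_zn'_z\le\frac14\sum_z(n_z+n'_z)^2\le\frac{q^2}2.$$

Hence $D_{ab}\ne0$ for at least $q^2/2$ pairs $(a,b)\in J^2$.

Choose $C$ uniformly from the group, and let $W_{ab}=(u_1,\dots,u_{a-1};v_1,\dots,v_{b-1})$. Let $S(a,b)$ be the relative entropy, in bits, of the distribution of $W_{ab}$ with respect to its distribution in the ambient family. Then $0\le S(a,b)\le\Delta$. With $\nu=4q-a-b+2$ and $\operatorname{Ent}$ denoting entropy, the chain rule gives

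$$
\begin{aligned}
S(a+1,b)-S(a,b)&=\log_2\nu-\operatorname{Ent}(u_a\mid W_{ab}),\\
S(a,b+1)-S(a,b)&=\log_2\nu-\operatorname{Ent}(v_b\mid W_{ab}).
\end{aligned}
$$

By (3), $W_{ab}$ determines $D_{ab}$, and it also determines $U_{ab}$. If $D_{ab}\ne0$, then (4) shows that the possible values of $u_a$ and of $v_b$ form disjoint subsets of the $\nu$ unused nodes. The product of their sizes is at most $\nu^2/4$. The two differences above therefore add up to at least $2\Pr(D_{ab}\ne0)$. Summing over $J^2$ and telescoping gives $2q\Delta\ge q^2$, as required.

There are at most $s$ choices for $r$ and, by Lemma 3(c), at most $s$ for $o$. The heads partition $\mathcal C$. Adding up the exceptional cycles and the two cases, we obtain $1\le(2s+s^2)2^{-q/2}$. Hence $s+1\ge2^{q/4}$. □

## 4. Acyclic label systems

Consider a fixed computation which starts from affine functions of $\mathbf c$, forms minima and nonnegative combinations of two earlier results, and finally checks that certain results are nonnegative. It gives an acyclic system with at most two rules per operation and one per check. The test of [4] is of this kind.

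We first adapt the decomposition method for monotone circuits [8, 9]. The system has no prescribed output value, so we measure progress separately along each cycle.

**Definition 2.** A *weighting* $h$ of a family $\mathcal F$ of alternating cycles assigns to each $C\in\mathcal F$ a vector $h_C\in\mathbb R^E_{\ge0}$ supported on $C$. It is *coherent* if there is one function $g:K\to\mathbb R$ such that $\langle h_C,x\rangle=g(x)$ for all $C\in\mathcal F$ and $x\in Z_C$.

A sum of coherent weightings is coherent.

**Lemma 4.** *Suppose that an acyclic system of size $s$ tests $M$, and let $\tau\ge0$. Any family of alternating cycles, each having more than $\tau$ arcs in $E$, is a union of at most $3s$ families of the following two kinds:*

*(i) the cycles have more than $\tau$ arcs of $E$ in common;*

*(ii) there are coherent weightings $h,h'$ such that, for every member $C$,*

$$|\operatorname{supp}h_C|\le\tau,\qquad|\operatorname{supp}h'_C|\le\tau,\qquad|\operatorname{supp}(h_C+h'_C)|>\tau.$$

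*Proof.* Fix $C$. For each active label $i$, choose an active rule $r(i)$ with left side $i$. By acyclicity, we can define

$$h_0=0,\qquad z_r=\alpha h_j+\beta h_k+p_r,\qquad h_i=z_{r(i)}$$

for all active rules and labels. These vectors are nonnegative and supported on $C$. Lemma 3(b) gives $d_i(x)=\langle h_i,x\rangle$ on $Z_C$.

For an active rule with left side $i$, the vector $z_r-h_i$ is orthogonal to $Z_C$. It therefore equals $\lambda_r\chi_C$ for some $\lambda_r$, and $\sum y_r\lambda_r=1$. So some $z_r$ is positive on all of $C\cap E$. Start from this rule, and pass to $r(j)$ or $r(k)$ as long as $h_j$ or $h_k$ has support larger than $\tau$. We reach a rule for which $z_r$ has support larger than $\tau$, while $h_j$ and $h_k$ do not.

If $p_r$ has support larger than $\tau$, we use (i). Otherwise, one of the pairs $(\alpha h_j,\beta h_k)$ and $(\alpha h_j+\beta h_k,p_r)$ satisfies the inequalities in (ii). Group the cycles by $r$ and by these three alternatives. Coherence holds because the functions $d_j,d_k$ and the vector $p_r$ do not depend on $C$. □

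### 4.1. The assignment network

The lower bound below counts triangles, in the spirit of Kerr's bound for $(\min,+)$ matrix multiplication [10].

**Theorem 2.** *The least size of an acyclic system testing $M$ in the assignment network is $\Theta(n^3)$.*

*Proof.* For the upper bound, use the Floyd–Warshall recursion [1]. For $i\ne j$ and $1\le t\le N$, take the rules

$$d^0_{ij}\le\gamma_{ij},\qquad d^t_{ij}\le d^{t-1}_{ij},\qquad d^t_{ij}\le d^{t-1}_{it}+d^{t-1}_{tj}\ \ (t\ne i,j),\qquad0\le d^N_{ij}+d^N_{ji}.$$

If there is no negative cycle, the shortest path distances satisfy them. Conversely, in any solution, $d^N_{ij}$ is at most the length of every simple path from $i$ to $j$. So the checks exclude negative cycles.

For the lower bound, apply Lemma 4 with $\tau=1$ to the $2\binom N3$ cycles having three arcs in $E$. Two of these arcs determine the cycle. In a family of kind (ii), $h_C$ and $h'_C$ are supported on two different single arcs. The ends of the first are the nodes $v$ with $\langle h_C,\pi_v\rangle>0$. By coherence, this arc does not depend on $C$, and neither does the second. Thus each family has at most one member, and $3s\ge2\binom N3$. □

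In particular, no acyclic system of quadratic size can replace the test of [4]. The theorem does not restrict algorithms which choose their operations from the data, such as the recent shortest path algorithm of [7].

### 4.2. The complete network

Let $G$ be complete. It has $2^{N-1}(N-1)!$ Hamiltonian alternating cycles. Fix a family $\mathcal F$ of such cycles with weightings $h,h'$ as in Lemma 4(ii), for $\tau=N/2$. We shall show that $|\mathcal F|\le N!\,2^{o(N)}$.

A *segment* is an alternating path which begins and ends with arcs of $M$ and does not cover $V$. A cycle of $\mathcal F$ containing a segment has one further arc at each end of it.

**Lemma 5.** *Fix a coherent weighting of $\mathcal F$ and an oriented segment $Q$. The weight of the arc after $Q$ minus the weight of the arc before $Q$ is the same number $D(Q)$ in all cycles of $\mathcal F$ containing $Q$. If $D(Q)\ne0$, no node outside $Q$ is joined to the first end of $Q$ in one of these cycles and to the last end in another.*

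*Proof.* Let $g$ be as in Definition 2. The change of weight across an arc $(v,\bar v)$ of $M$ is $-g(\pi_v)$. Adding these changes proves the first claim. Let $U$ be the node set of $Q$. If $v$ is joined to the first end, then $g(x^{U,v})=D(Q)$. If it is joined to the last end, then $g(x^{U,v})=-D(Q)$. □

We call $Q$ *level* if $D(Q)=0$, and *tilted* otherwise.

We shall build a cycle by adding arcs to a set $T\subseteq E$, which is initially empty. Suppose that $M\cup T$ consists of $t\ge2$ disjoint paths, called *pieces*. A cycle $C\in\mathcal F$ containing $T$ has $t$ further arcs, called *links*. A *window* is a sequence of links which are consecutive in their cyclic order.

A *chain of length* $L<t$ is a sequence $P_0,\dots,P_L$ of oriented pieces which are traversed consecutively by some such cycle. Its links are $e_1,\dots,e_L$, where $e_j$ joins $P_{j-1}$ to $P_j$. There are at most $(2t)^{L+1}$ chains. The next two lemmas save almost a factor $2^L$ for two kinds of chains.

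A *Dyck word* is a word in $+$ and $-$ with equally many of both, in which no prefix has more $-$ than $+$. A window is a *Dyck window* for a weighting if writing $+$ for positive weight and $-$ for zero weight gives a Dyck word. A chain is a *Dyck chain* if its links form a Dyck window in at least one cycle of $\mathcal F$ containing $T$.

**Lemma 6.** *For fixed $T$ and a fixed coherent weighting, there are at most $2t^{L+3}$ Dyck chains of length $L\ge2$.*

*Proof.* Write $L=2\kappa$. Let $\sigma$ be a word with $\kappa$ letters $\mathsf R$ and $\kappa$ letters $\mathsf L$ in which no prefix has more $\mathsf L$ than $\mathsf R$. The number of these words is the Catalan number, which is at least $4^\kappa/((2\kappa+1)(\kappa+1))\ge2^L/t^2$. It suffices to encode each pair of a Dyck chain and a word $\sigma$ injectively by $L+1$ end nodes of pieces.

*The order of the pieces.* Let $Q_0,\dots,Q_{\kappa-1}$ be the pieces immediately before the zero links, from left to right, and let $Q_\kappa=P_L$. First take $Q_0$, and then read $\sigma$. Suppose that $Q_k$ is the last of these pieces taken so far. The letter $\mathsf R$ takes $Q_{k+1}$. The letter $\mathsf L$ takes the rightmost untaken piece to the left of $Q_k$. The pieces taken form maximal consecutive *runs*, and the run ending at $Q_k$ is the *current* run.

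If $k<\kappa$, at least $k+1$ positive links precede $Q_k$, while at most $k$ letters $\mathsf L$ have been read. So an untaken piece remains on the left. The current run is then preceded by a positive link and followed by a zero link, and hence is tilted. If $k=\kappa$, all untaken pieces are on the left. Thus every move is possible, and $P_0$ is taken last.

A new piece is adjacent to the current run, with one exception. If $k+1<\kappa$ and $Q_{k+1}$ is preceded by a positive link, it starts a new run. Such a piece is tilted.

*The code.* Record the first end of $Q_0$. For each later level piece, record the end by which it is attached to the current run. For each later tilted piece, record its smaller end if the move is $\mathsf R$, and its larger end if the move is $\mathsf L$, in a fixed order of $V$.

*Decoding.* We recover the moves and the ordered list of oriented runs one symbol at a time. A symbol identifies its piece, and therefore tells whether that piece is level.

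- Suppose that the piece is level. If $k=\kappa$, the move is $\mathsf L$. Otherwise, Lemma 5 for the current run determines the end of the run to which the recorded node is attached. This gives the move and the orientation.
- Suppose that the piece is tilted. The symbol gives the move. For a move $\mathsf L$, or the last move $\mathsf R$, the piece is attached to a known end node of the current run. Lemma 5 for the piece gives its orientation. For any other move $\mathsf R$, the piece starts a new run and is oriented so that the weight decreases.

It remains to recognize when two runs merge. After a move $\mathsf L$ other than the last move, we can compute the weight of the link before the new piece. Indeed, we know a zero link in or just after the current run, and Lemma 5 gives the differences. If this weight is zero, the preceding piece is some $Q_j$ already taken, and the current run merges with the previous run. If it is positive, the preceding piece is untaken, since a move $\mathsf L$ takes a piece only after its right neighbour. The encoding is therefore injective. □

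The *excess* of a set $X$ of arcs on a window $I$ is $\operatorname{ex}_X(I)=|I\cap X|-|I\setminus X|$. The *colour* of a link $e$ is the pair $(h_C(e),h'_C(e))$, and the excess of a colour is that of the set of links having it. Put $\ell=\lceil N^{1/3}\rceil$, where $N\ge2$. A window is *mixed* if no colour has excess above $3\ell$ on any of its subwindows. A chain is *mixed* if its links form a mixed window in at least one cycle of $\mathcal F$ containing $T$.

**Lemma 7.** *For fixed $T$, there are at most $2^{3\ell+1}t^{L+1}$ mixed chains of length $L$.*

*Proof.* Let $\mathcal W$ be the set of these chains. Fix $W\in\mathcal W$ and a cycle in which it is mixed. Form a bipartite graph on two copies of $\{1,\dots,L\}$. Join $i$ in the first copy to $j$ in the second if $i<j$ and the links $e_i,e_j$ have different colours.

Consider an independent set with nonempty parts $I$ and $J$. Put $i_0=\min I$ and $j_0=\max J$. If $i_0\ge j_0$, then $|I|+|J|\le L+1$. Otherwise, all members of $I\cup J$ in $[i_0,j_0]$ have the same colour, and each index outside this interval belongs to at most one of $I,J$. Since the chain is mixed, $|I|+|J|\le L+3\ell$. This bound also holds if a part is empty. By König's theorem, the graph has a matching of size at least $L-3\ell$.

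Let $F_j(W)$ be the set of first ends of the piece in position $j$, over the chains of $\mathcal W$ agreeing with $W$ on $P_0,\dots,P_{j-1}$. Let $B_i(W)$ be the set of last ends of the piece in position $i-1$, over the chains agreeing with $W$ on $P_i,\dots,P_L$.

If $i$ is matched to $j$, the segment $P_i\cdots P_{j-1}$ is tilted for $h$ or for $h'$. By Lemma 5, the sets $B_i(W)$ and $F_j(W)$ are disjoint, so $|B_i(W)||F_j(W)|\le t^2$. Each unmatched set has size at most $2t$. Hence

$$\prod_{j=1}^L|B_j(W)||F_j(W)|\le4^{3\ell}t^{2L}.$$

Generating a chain from its first piece by successive uniform choices shows that $\sum_W\prod_j|F_j(W)|^{-1}\le2t$. The same holds for the sets $B_j$. By the Cauchy–Schwarz inequality,

$$|\mathcal W|\,2^{-3\ell}t^{-L}\le\sum_W\prod_j\bigl(|B_j(W)||F_j(W)|\bigr)^{-1/2}\le2t.\qquad\square$$

We next show that these two kinds of chains suffice to build every cycle of $\mathcal F$. Let $X_1,X_2,X_3$ be the supports of $h_C$, $h'_C$ and $h_C+h'_C$. Write $\operatorname{ex}_X$ for the excess on all $t$ links. Call $T$ *admissible* for $C$ if at least one of the following holds:

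(A) $\operatorname{ex}_{X_1}\le0$, $\operatorname{ex}_{X_2}\le0$ and $\operatorname{ex}_{X_3}\ge0$;

(B) $|\operatorname{ex}_X|\le2\ell$ for some $X\in\{X_1,X_2,X_3\}$.

The empty set satisfies (A), because $\tau=N/2$.

**Lemma 8.** *Suppose that $T$ is admissible for $C$ and that some window is not mixed. Then there is a Dyck window for one of $h,h',h+h'$, of length $L$ with $\ell\le L\le2\ell<t$, whose addition to $T$ preserves admissibility.*

*Proof.* Some colour has excess above $3\ell$ on a window $I$, so $t>3\ell$. Each of $X_1,X_2,X_3$ contains either all links of this colour or none. Its excess on $I$ is accordingly above $3\ell$ or below $-3\ell$.

If (B) holds, take the set $X$ given there. Otherwise, take $X=X_3$ if the colour is $(0,0)$, and take one of $X_1,X_2$ containing the colour if it is not. In every case, one of $I$ and its complementary window has $X$-excess above $\ell$, and the other has $X$-excess below $-\ell$.

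Read the window of positive excess first and then the other one. The running excess is a walk with steps $\pm1$. If its maximum is $\mu$, it starts and ends below $\mu-\ell$. Fix a time at which the maximum is attained. The part between the nearest visits to $\mu-\ell$ before and after this time is a Dyck word of length at least $2\ell$.

A Dyck word longer than $2\ell$ contains a shorter consecutive Dyck word of length at least $\ell$. If it is a concatenation of two nonempty Dyck words, take the longer one. Otherwise, delete its first and last letters. Repeating this gives a length between $\ell$ and $2\ell$.

Adding this window to $T$ leaves $\operatorname{ex}_X$ unchanged, and changes the other two excesses by at most $2\ell$. So (B) is preserved. If (A) held and now fails, it fails by at most $2\ell$, and then (B) holds. □

**Lemma 9.** *We have $|\mathcal F|\le N!\,2^{O(N^{2/3}\log N)}$.*

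*Proof.* For $C\in\mathcal F$, start with $T=\emptyset$ and apply Lemma 8 until all windows are mixed. Then add all but one of the remaining links in consecutive windows of length $\ell^2$, the last of which may be shorter. One piece remains, and it determines $C$.

There are at most $N/\ell$ Dyck steps and at most $N/\ell^2+1$ mixed steps. Each step has one of four types (three Dyck types and the mixed type) and length at most $\ell^2$. So there are $2^{O(N^{2/3}\log N)}$ sequences of types and lengths.

Fix one such sequence. It determines $t$ and $L$ at every step. By Lemmas 6 and 7, the number of cycles built according to it is at most

$$(2N^3)^{N/\ell}\,\bigl(2^{3\ell+1}N\bigr)^{N/\ell^2+1}\prod_{\text{steps}}t^L.$$

The step which adds the $j$th link overall starts with $t\le N-j+\ell^2$. Therefore

$$\prod_{\text{steps}}t^L\le\prod_{j=1}^{N-1}(N-j+\ell^2)\le N!\,(N+\ell^2)^{\ell^2}.$$

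All factors other than $N!$ are $2^{O(N^{2/3}\log N)}$. □

**Theorem 3.** *The least size $s$ of an acyclic system testing a perfect matching of the complete network on $n$ nodes satisfies*

$$2^{n/2-O(n^{2/3}\log n)}\le s\le O(2^{n/2}n^3).$$

*Proof.* There are $2^{N-1}$ bipartitions of $V$ which split every arc of $M$. Each alternating cycle lies in the assignment network of at least one of them. The union of the systems of Theorem 2 for these networks, with disjoint sets of labels, gives the upper bound.

For the lower bound, apply Lemma 4 with $\tau=N/2$ to the Hamiltonian alternating cycles. In a family of kind (i), the common arcs either determine the cycle or form $t<N/2$ pieces together with $M$. Such a family has at most $2^tt!\le(2t)!\le N!$ members. Lemma 9 bounds the families of kind (ii). Hence

$$2^{N-1}(N-1)!\le3s\,N!\,2^{O(N^{2/3}\log N)},$$

which proves the result. □

## 5. Conclusions

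We examined the optimality test on which the binary search for the problem (1) rests. By Corollary 1, all our bounds apply to each threshold decision of that search. The negative cycle condition of the assignment problem has no counterpart of subexponential size among label systems, even when only two arcs are added. Among acyclic systems, the assignment problem needs cubic size, and trying all bipartitions is optimal for the complete network up to a factor $2^{o(n)}$.

Two questions remain. For systems which need not be acyclic, the exponent for the complete network lies between $n/32$ and $n/2$, up to lower-order terms, and we have not determined it. Also, our proofs use correctness for all real profits, and we do not know whether similar bounds hold when correctness is required only for small integer profits.
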